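\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}
\title{Reconstructing Binary Linear Codes of Distance at Least 19 from Their Lattices of Cyclic Flats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed repair sets of a linear storage code form the lattice of cyclic flats of its matroid. We show that, for binary codes of minimum distance at least $19$, this lattice determines the code. More precisely, two non-degenerate binary linear codes of distance at least $19$ are permutation equivalent as soon as their lattices of cyclic flats are isomorphic by a map that preserves sizes and ranks. If neither code has repeated coordinates, an isomorphism of the unlabelled lattices suffices, and exactly one equivalence agrees with it on all cyclic flats that tolerate two erasures. Agreement can fail on flats that tolerate only one erasure, and the first statement fails for arbitrarily large distances over every finite field with at least five elements. Smaller distances are not settled.
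\end{abstract}

\section{Introduction}

A distributed storage system recovers a failed node by reading a small set of other nodes, and locally repairable codes (LRCs) are designed to make this possible~\cite{gopalan}. For a linear code, the repair sets that cannot be enlarged without raising their dimension are the \emph{cyclic flats} of the associated matroid. Ordered by inclusion, they form a lattice, which was introduced as a tool for LRCs in~\cite{westerback}. Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti~\cite{grezet} observed that the binary field places strong constraints on this lattice. They proved that it is atomic for non-degenerate binary codes without replication, interpreted it as a hierarchy of failure tolerance, and used it to bound the minimum distance. The study of the lattices that arise from binary codes was continued in~\cite{freij}.

In this paper, we ask how much of a binary code is lost when only this hierarchy is kept. Following Eberhardt~\cite{eberhardt14}, the \emph{configuration} of a code is its abstract lattice of cyclic flats, each element being labelled by its size and rank. The configuration does not record which nodes belong to a repair set, nor, in any direct way, whether two repair sets intersect.

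Our main result, Theorem~\ref{thm:main}, is that nothing is lost when the minimum distance is at least $19$. Two non-degenerate binary codes of such distance with the same configuration are equivalent. The equivalence can be chosen to follow the given lattice isomorphism on every cyclic flat of local distance at least $3$, that is, on the repair sets tolerating multiple erasures. There is no assumption on the length, rate or locality.

In addition, in Section~\ref{sec:labels} we show that the labels are redundant for codes without replication. For two such codes of distance at least $19$, every isomorphism of the bare lattices preserves sizes and ranks (Theorem~\ref{thm:lattice}). Within this class, the abstract lattice is therefore a complete invariant. The same section has examples showing that the lattice isomorphism need not be followed on flats of local distance $2$, and that Theorem~\ref{thm:main} has no analogue over $\F_q$ for $q\geq5$.

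The situation for general matroids is very different. Every finite lattice is a lattice of cyclic flats~\cite{sims,bonin08}, and every lattice other than a chain underlies a configuration shared by non-isomorphic matroids~\cite{bonin25}. What the configuration was known to determine are enumerative invariants: the Tutte polynomial~\cite{eberhardt14}, the $\mathcal G$-invariant~\cite{boninkung}, and all valuative invariants~\cite{eberhardt26}. It does not determine the connectivity, as shown by Bonin and Long~\cite{boninlong23}, who leave the binary case aside. Reconstruction from the configuration has been obtained for special families, such as matroids in which every element has a parallel copy, and lattice path matroids within their own class~\cite{bonin25}. See also~\cite{boninlong21} for free cones. As far as we know, no such theorem was available for binary codes under a condition on the minimum distance alone.

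\section{Preliminaries of Codes and Cyclic Flats}

All codes are linear and, except in Example~\ref{ex:q}, binary. We identify a binary vector with its support, so that $+$ is symmetric difference and $|w|$ is the weight of $w$. For standard facts on matroids we refer to~\cite{oxley}.

\subsection{Codes and binary matroids}

Let $C\subseteq\F_2^E$ be an $(n,k,d)$-code, and let $M=(E,\rho)$ be the matroid of the columns of a generator matrix. The \emph{nullity} of $X\subseteq E$ is $\eta(X)=|X|-\rho(X)$, and its \emph{corank} is $k-\rho(X)$. The code is \emph{non-degenerate} if $d\geq2$ and no column is zero. It is \emph{without replication} if its columns are distinct. We write $C|Y$ for the restriction of $C$ to $Y$, $d_Y$ for its minimum distance, and $\ev_e$ for the functional $w\mapsto w_e$.

The \emph{shortened code}
\[
C_X=\{w\in C: w\cap X=\emptyset\}
\]
has the corank of $X$ as its dimension, and its nonzero words have weight at least $d$. On $E-X$ its matroid is $M/X$. A flat $F$ is the common zero set of the words of $C_F$. The \emph{classes} of $F$ are the parallel classes of $M/F$. If $A$ is a class of $F$, then $F\cup A$ is a flat with
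\[
\rho(F\cup A)=\rho(F)+1,\qquad \eta(F\cup A)=\eta(F)+|A|-1.
\]
If $F$ has corank $j$, every word of $C_F$ is a union of at most $2^{j-1}$ classes.

A codeword meets every circuit in an even number of elements. A binary matroid of nullity two without co-loops is either a direct sum of two circuits or a \emph{theta}. A theta is partitioned into three nonempty \emph{paths}, and its circuits are the complements of the paths. Every binary matroid with two intersecting circuits has a theta as a restriction. Two sets are \emph{skew} if the rank of their union is the sum of their ranks.

Two codes are \emph{equivalent} if a bijection of the coordinates maps one onto the other. An \emph{isometry} is a linear bijection between codes that preserves weights.

\begin{proposition}[MacWilliams~\cite{macwilliams}]\label{prop:mw}
Every isometry between binary codes of equal length is induced by a bijection of the coordinates.
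\end{proposition}

\subsection{Cyclic flats and configurations}

A set is \emph{cyclic} if it is a union of circuits, and $\cyc(X)$ is the largest cyclic subset of $X$. If $F$ is a flat, then $\cyc(F)$ is a flat of the same nullity. The cyclic flats form a lattice $\ZZ(M)$ with $X\vee Y=\cl(X\cup Y)$. For a non-degenerate code its extreme elements are $\emptyset$ and $E$. The interval $[X,Y]$ is the lattice of cyclic flats of $(M|Y)/X$, and the cyclic flats of the dual matroid are the complements of those of $M$~\cite{bonin08}.

An atom of $\ZZ(M)$ is a circuit or a parallel class. If $M$ is simple, the atoms are the circuits that are flats~\cite{grezet}. They then span the cycle space, because a circuit that is not a flat is the sum of two shorter circuits.

\begin{definition}
Let $C$ and $C'$ be non-degenerate codes with matroids $M$ and $M'$. A \emph{configuration isomorphism} is a lattice isomorphism $\phi:\ZZ(M)\to\ZZ(M')$ that preserves sizes and ranks. For any lattice isomorphism $\phi$, we write $X'$ for $\phi(X)$.
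\end{definition}

\begin{proposition}[\cite{westerback}]\label{prop:d}
If $Y$ is a nonempty cyclic flat of a non-degenerate code, then
\[
d_Y=\eta(Y)+1-\max\{\eta(X):X\in\ZZ(M),\ X\subsetneq Y\}.
\]
\end{proposition}

In particular, configuration isomorphisms preserve the minimum distance and all local distances.

\begin{proposition}[\cite{eberhardt14}]\label{prop:tutte}
Matroids without loops or co-loops that have the same configuration have the same Tutte polynomial.
\end{proposition}

\subsection{Relation between repair sets and series classes}

In an $(n,k,d,r,\delta)$-LRC, every coordinate lies in a repair set $R$ with $|R|\leq r+\delta-1$ and $d_R\geq\delta\geq2$. The \emph{closed repair set} $Z=\cl(R)$ is a cyclic flat with $d_Z\geq\delta$.

Let $Y$ be a cyclic flat. A \emph{series pair} of $Y$ is a word of weight two in $C|Y$, and $s(Y)$ denotes the union of the series pairs. Thus $s(Y)$ is empty when $Y$ tolerates two erasures. Being equal or forming a series pair is an equivalence relation on $s(Y)$, and we call its blocks the \emph{series classes} of $Y$. They have at least two elements.

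\begin{lemma}\label{lem:series}
Let $X\subseteq Y$ be cyclic flats.
\begin{enumerate}
\item The cyclic flats of nullity $\eta(Y)-1$ contained in $Y$ are the sets $Y-B$, where $B$ is a series class of $Y$. Hence $|s(Y')|=|s(Y)|$ for every configuration isomorphism.
\item Each series class of $Y$ is contained in $X$ or disjoint from $X$, and $s(Y)\cap X\subseteq s(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series classes are the cyclic flats of rank one in the dual of $M|Y$, which gives 1). A circuit in $Y$ that meets a series pair contains it, which gives 2).
\end{proof}

\section{Gluing linear maps on shortened codes}\label{sec:glue}

The aim of this section is to show that a code of large distance is controlled by its shortenings along flats of nullity at least three. Throughout the section, $C$ is non-degenerate, $k\geq3$ and $d\geq13$.

\begin{definition}
A word $w\in C$ is \emph{regular} if $w\in C_G$ for some flat $G$ of corank $2$ with $\eta(G)\geq3$. It is \emph{thick} if $H=E-w$ is a hyperplane with $d_H\geq7$.
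\end{definition}

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item Every flat $G$ of corank $2$ has at least two classes $A$ with $|A|\geq7$. For every such class, the word $E-(G\cup A)$ is regular.
\item If $F$ is a flat of corank at least $2$, then $C_F$ is spanned by regular words.
\item Thick words are regular, and they span $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $E-G$ is partitioned into three sets, one of them possibly empty, such that the nonempty ones are the classes and the union of any two is a nonzero word. So at most one of them has fewer than $7$ elements. Let $|A|\geq7$, and let $F\subseteq G$ be any flat of corank $3$. Then $A$ is a union of at most two classes of $F$, and one of these, say $A_0$, has $|A_0|\geq4$. The flat $F\cup A_0$ has corank $2$ and nullity at least $3$, and it lies in $G\cup A$. This proves 1). Since $C_F$ is spanned by the spaces $C_G$ with $G\supseteq F$ of corank $2$, statement 2) follows.

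If $w$ is thick, choose a flat $G\subseteq H$ of corank $2$. The class $H-G$ is a nonzero word of $C|H$, so $w$ is regular by 1). It remains to show that every nonzero word $w$ which is not a sum of two lighter words is thick. This is the residual code argument of~\cite{griesmer}. With $H=E-w$, every $u\in C-\{0,w\}$ satisfies
\begin{equation}\label{eq:res}
|u|+|u+w|=|w|+2|u\cap H|.
\end{equation}
If $2|u\cap H|<d$, then both $u$ and $u+w$ are lighter than $w$. Hence $|u\cap H|\geq7$ for all such $u$, and so $H$ is a hyperplane with $d_H\geq7$.
\end{proof}

The next statement is in the spirit of Tutte's use of flats of corank $2$ and $3$ to control the cocircuits of a matroid~\cite{tutte}. Here only the flats of nullity at least three are available.

\begin{proposition}\label{prop:glue}
Let $f:C\to\F_2$ be a function that is linear on $C_F$ for every flat $F$ with $\eta(F)\geq3$. Then some linear functional on $C$ agrees with $f$ on all regular words.
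\end{proposition}

\begin{proof}
We start with two remarks. Let $F_1,F_2,F_3$ be flats of rank $\rho(F)+1$ containing a flat $F$, whose union has rank $\rho(F)+3$.
\begin{itemize}
\item[(a)] Linear functionals on the spaces $C_{F_i}$ that agree on the pairwise intersections have a common linear extension to $C_F$. Indeed, the $C_{F_i}$ are coordinate hyperplanes for a suitable basis of $C_F$.
\item[(b)] If $F_4\supseteq F$ is another flat of rank $\rho(F)+1$, then the three spaces $C_{F_4}\cap C_{F_i}$ span $C_{F_4}$. Indeed, they include two distinct hyperplanes of $C_{F_4}$.
\end{itemize}

Let $F$ have corank $3$, and call a class of $F$ large if it has at least $4$ elements. Every nonzero word of $C_F$ is a union of at most four classes, and hence contains a large one. So the large classes span $M/F$, and we may choose three independent ones. The function $f$ is linear on $C_{F\cup A}$ for every large class $A$. By (a) and (b), some linear functional $g_F$ on $C_F$ agrees with $f$ on all these spaces.

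Let $G$ have corank $2$, and let $F\subseteq G$ have corank $3$. By the proof of Lemma~\ref{lem:regular}.1, $g_F$ agrees with $f$ on the words $E-(G\cup A)$, where $A$ is a class of $G$ with $|A|\geq7$. These words span $C_G$. Hence the restriction $g_G$ of $g_F$ to $C_G$ does not depend on $F$, and it equals the restriction of $f$ if $\eta(G)\geq3$.

We show by induction on the corank that every flat $F$ of corank at least $3$ carries a linear functional $g_F$ on $C_F$ that restricts to $g_G$ for all flats $G\supseteq F$ of corank $2$. Let $F$ have corank at least $4$. If $F_1$ and $F_2$ are distinct flats of rank $\rho(F)+1$ containing $F$, then $C_{F_1}\cap C_{F_2}$ is spanned by spaces $C_G$ with $G\supseteq F_1\cup F_2$ of corank $2$. So $g_{F_1}$ and $g_{F_2}$ agree on it. By (a) and (b), all these functionals have a common extension $g_F$, and it has the required property. The functional $g_\emptyset$ proves the proposition.
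\end{proof}

\section{Reconstructing a code from its configuration}\label{sec:main}

A natural plan is to prove by induction that a configuration isomorphism is induced by an equivalence on every interval $[X,E]$. This statement is false, as Example~\ref{ex:twin} will show. What survives is a system of isometries between the shortened codes that can disagree only on series classes.

\begin{proposition}\label{prop:family}
Let $C$ and $C'$ be non-degenerate binary codes of minimum distance at least $19$, and let $\phi$ be a configuration isomorphism between them. There are isometries $\alpha_X:C_X\to C'_{X'}$, for $X\in\ZZ(M)$, such that
\begin{align}
\alpha_X(w)&\subseteq\alpha_Y(w)\cup s(Y'),\label{eq:A}\\
\alpha_X^{-1}(w')&\subseteq\alpha_Y^{-1}(w')\cup s(Y)\label{eq:B}
\end{align}
for all cyclic flats $X\subseteq Y$, all $w\in C_Y$ and all $w'\in C'_{Y'}$.
\end{proposition}

The proof occupies the next three subsections. We construct the maps $\alpha_X$ in order of decreasing $|X|$. When constructing $\alpha_X$, we may replace the two matroids by $M/X$ and $M'/X'$. This does not lower the distances. It replaces $s(Y)$ by $s(Y)-X$ and $s(Y')$ by $s(Y')-X'$, which does not affect \eqref{eq:A} and \eqref{eq:B}. So we assume that $\alpha_X$ is given for all $X\neq\emptyset$, with \eqref{eq:A} and \eqref{eq:B} holding for these $X$, and we construct $\alpha=\alpha_\emptyset$.

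Suppose first that $k\leq2$. The cyclic flats other than $\emptyset$ and $E$, if there are any, are the parallel classes with at least two elements, and at most one element lies in a parallel class of size one. So $\phi$ is induced by an equivalence, and we let $\alpha$ be its isometry. For $Y\neq\emptyset$ we have $\dim C_Y\leq1$, so $\alpha_Y$ is a restriction of $\alpha$ and we are done.

From now on $k\geq3$. Our assumptions are unchanged when $(C,\phi,\alpha_X)$ is exchanged with $(C',\phi^{-1},\alpha_X^{-1})$, and this is what we mean by symmetry below.

\subsection{Construction of a linear map}

Fix a coordinate $e'\in E'$. For a nonempty cyclic flat $X$, define a functional on $C_X$ by
\[
f_X(w)=\alpha_X(w)_{e'}.
\]
It is zero if and only if $e'\in X'$. By Proposition~\ref{prop:mw}, it is the restriction of $\ev_e$ for some $e\in E$.

\begin{lemma}\label{lem:local}
Let $X\subseteq Y$ be nonempty cyclic flats.
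\begin{enumerate}
\item If $e'\notin Y'$, then the restriction of $f_X$ to $C_Y$ is $0$ or $f_Y$.
\item If $e'\in Y'-s(Y')$, then $f_X$ vanishes on $C_Y$.
\item If $e'\notin Y'$ and $f_X$ vanishes on $C_Y$, then $Y$ has a series class $B$ such that $f_W$ vanishes on $C_Y$ for every nonempty cyclic flat $W\subseteq Y-B$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $e'\notin s(Y')$, then \eqref{eq:A} shows that $f_X$ vanishes on the kernel of $f_Y$. This gives 1) and 2).

For 3), write $f_X=\ev_e$. We have $e\notin X$ because $e'\notin X'$, and $e\in Y$ because $f_X$ vanishes on $C_Y$. Choose $w'\in C'_{Y'}$ containing $e'$. Then $e\in\alpha_X^{-1}(w')$, whereas $\alpha_Y^{-1}(w')$ avoids $Y$. By \eqref{eq:B}, $e$ lies in a series class $B$ of $Y$. Lemma~\ref{lem:series} shows that $Y-B$ is a cyclic flat containing $X$. Since $e\notin Y-B$, the restriction of $f_X$ to $C_{Y-B}$ is nonzero, and so it equals $f_{Y-B}$ by 1). Thus $f_{Y-B}$ vanishes on $C_Y$, and 1) applied to $W\subseteq Y-B$ completes the proof.
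\end{proof}

For $w\in C$, let $\II(w)$ be the set of nonempty cyclic flats $X$ with $w\in C_X$ and $e'\notin X'$. We resolve the disagreements between the $f_X$ by a unanimity rule. Put $f(w)=1$ if $\II(w)$ is nonempty and $f_X(w)=1$ for all $X\in\II(w)$, and put $f(w)=0$ otherwise.

\begin{lemma}\label{lem:linear}
If $F$ is a flat with $\eta(F)\geq3$, then $f$ is linear on $C_F$.
\end{lemma}

\begin{proof}
Replacing $F$ by $\cyc(F)$ enlarges $C_F$, so we may assume that $F$ is cyclic. For $w\in C_F$, put $H=\cyc(E-w)$. This cyclic flat contains $F$ and all members of $\II(w)$.

Suppose that $e'\in F'-s(F')$. Then $e'\in H'-s(H')$ by Lemma~\ref{lem:series}.2, so $f(w)=0$ by Lemma~\ref{lem:local}.2. Thus $f$ vanishes on $C_F$.

Otherwise, there is a largest cyclic flat $F_0\subseteq F$ with $e'\notin F_0'$. Indeed, $F_0'$ is either $F'$, or $F'$ with the series class of $e'$ removed. In both cases $\eta(F_0)\geq2$. If $f_X$ vanishes on $C_{F_0}$ for some nonempty cyclic flat $X\subseteq F_0$, then again $f$ vanishes on $C_F$. By Lemma~\ref{lem:local}.1, we may therefore assume that
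\begin{equation}\label{eq:const}
f_X=f_{F_0}\text{ on }C_{F_0}\quad\text{for all cyclic flats }\emptyset\neq X\subseteq F_0.
\end{equation}
We claim that $f=f_{F_0}$ on $C_F$. As $F_0\in\II(w)$, this is clear when $f_{F_0}(w)=0$.

Let $f_{F_0}(w)=1$. Then $e'\notin H'-s(H')$ by Lemma~\ref{lem:local}.2, so $\II(w)$ has a largest member $H_0\supseteq F_0$. By Lemma~\ref{lem:local}.1, $f_{H_0}(w)=1$. Suppose that $f_X(w)=0$ for some $X\in\II(w)$. Then $f_X$ vanishes on $C_{H_0}$, and Lemma~\ref{lem:local}.3 provides a series class $B$ of $H_0$. Since $\eta(F_0)\geq2$, some circuit in $F_0$ avoids a given element of $B$, and hence avoids $B$. Its closure $W$ lies in both $F_0$ and $H_0-B$. So $f_W(w)=0$, contrary to \eqref{eq:const}.
\end{proof}

By Proposition~\ref{prop:glue}, a linear functional agrees with $f$ on the regular words. Taking one such functional for every $e'\in E'$, we obtain a linear map $\alpha:C\to\F_2^{E'}$. If $w$ is regular, the definition of $f$ gives
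\begin{equation}\label{eq:C}
\alpha(w)\subseteq\alpha_Y(w)\cup Y'
\end{equation}
for every nonempty cyclic flat $Y$ with $w\in C_Y$. Moreover, each element of $\alpha(w)$ lies in $\alpha_X(w)$ for some nonempty $X$. So \eqref{eq:A} gives, for regular $w$,
\begin{equation}\label{eq:D}
\alpha(w)\subseteq\alpha_Z(w)\cup s(Z'),\quad\text{where }Z=\cyc(E-w).
\end{equation}

Let $w=E-H$ be thick. Then $H$ is a cyclic hyperplane and $s(H')=\emptyset$. By \eqref{eq:A} and equality of weights,
\[
\alpha_X(w)=\alpha_H(w)=E'-H'
\]
for all nonempty cyclic flats $X\subseteq H$. Hence $\alpha(w)=E'-H'$, and this word is thick by Proposition~\ref{prop:d}. Since thick words span, $\alpha$ maps $C$ into $C'$. The symmetric construction gives a linear map $C'\to C$ that is inverse to $\alpha$ on thick words. So $\alpha:C\to C'$ is a bijection, and $\alpha^{-1}$ satisfies the counterparts of \eqref{eq:C} and \eqref{eq:D}.

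\subsection{Preservation of weights}

The count in the next proof is borrowed from the character-theoretic proof of Proposition~\ref{prop:mw} in~\cite{wardwood}.

\begin{lemma}\label{lem:isometry}
The map $\alpha$ is an isometry.
\end{lemma}

\begin{proof}
Suppose not. Among the words whose weight changes, choose $v$ with $\min(|v|,|\alpha(v)|)$ minimal. By symmetry, assume $|v|<|\alpha(v)|$. Then $\alpha$ preserves the weight of every word lighter than $v$. The flat $H=E-v$ is a hyperplane, since otherwise $v$ would be a disjoint union of two lighter words and we would have $|\alpha(v)|\leq|v|$.

\emph{Claim.} Let $W\subseteq C$ be a subspace containing $v$, with $|u\cap H|\leq9$ for all $u\in W$. Then every linear functional $p$ on $W$ with $p(v)=0$ is the restriction of $\ev_e$ for some $e\in H$.

By \eqref{eq:res} and $d\geq19$, all words of $W$ other than $v$ are lighter than $v$. Let $N$ be the number of $e\in E$ with $\ev_e=p$ on $W$, and let $N'$ be the number of $e'\in E'$ with $\ev_{e'}\circ\alpha=p$ on $W$. Orthogonality of characters gives
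\[
|W|\,N=\sum_{u\in W}(-1)^{p(u)}(n-2|u|),
\]
and the same formula for $N'$ with $|\alpha(u)|$ in place of $|u|$. Hence $|W|(N-N')=2(|\alpha(v)|-|v|)>0$. So $N>0$, which proves the claim.

Suppose that $v$ is regular, and let $Z=\cyc(H)$. By \eqref{eq:D}, at most $|s(Z)|$ elements of $\alpha(v)$ lie outside the lighter word $\alpha_Z(v)$. The distance between these two words of $C'$ is thus positive and less than $2|s(Z)|$. Hence $|s(Z)|\geq10$, and $Z$ has two disjoint series pairs $S_1$ and $S_2$. The elements of $H-Z$ are co-loops of $M|H$, so there are words $u_i\in C$ with $u_i\cap H=S_i$. The claim fails for $W=\langle v,u_1,u_2\rangle$ and the functional with $p(v)=0$ and $p(u_1)=p(u_2)=1$.

Suppose that $v$ is not regular. Then every flat $G\subseteq H$ of corank $2$ has $\eta(G)\leq2$. Let $j=\min(4,k-1)$, choose a flat $F\subseteq H$ of rank $k-1-j$, and put $W=C_F$ and $m=|H-F|$. The restriction of $W$ to $H-F$ has dimension $j$. Its minimal words are the sets $H-G$, where $F\subseteq G\subseteq H$ and $G$ is a flat of corank $2$. As $|G-F|\leq j+1$, its minimum distance $t$ satisfies $m\leq t+j+1$. The Griesmer bound~\cite{griesmer} states that $m\geq\sum_{i=0}^{j-1}\lceil t/2^i\rceil$, and so
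\[
\sum_{i=1}^{j-1}\left\lceil t/2^i\right\rceil\leq j+1.
\]
This gives $t\leq6$ for $j=2$, and $t\leq4$ for $j=3,4$. In all cases $m\leq9$, so the claim applies to $W$. If $j=4$, there are $16$ functionals with $p(v)=0$, but the coordinates in $H$ give at most $m+1\leq10$ of them. If $j<4$, then $W=C$ and no coordinate gives $p=0$. Both cases contradict the claim.
\end{proof}

\subsection{Closing the induction}

By Lemma~\ref{lem:isometry} and Proposition~\ref{prop:mw}, we may now identify $E'$ with $E$ and $C'$ with $C$ so that $\alpha$ is the identity. Then $\phi$ is an automorphism of the configuration. It remains to verify \eqref{eq:A} and \eqref{eq:B} for $X=\emptyset$ and $Y\neq\emptyset$.

\begin{lemma}\label{lem:outside}
If $Y$ is a nonempty cyclic flat and $w\in C_Y$, then $w+\alpha_Y(w)\subseteq Y\cup Y'$.
\end{lemma}

\begin{proof}
Let $e\notin Y\cup Y'$, and put $f_Y(w)=\alpha_Y(w)_e$. Both $\ev_e$ and $f_Y$ are nonzero on $C_Y$, and we must show that they are equal. This is clear if $Y$ has corank $1$.

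The kernel of $f_Y$ is $C_G$ for a flat $G$ of rank $\rho(Y)+1$. If $Y$ has corank at least $3$, this kernel is spanned by regular words. By \eqref{eq:C}, $\ev_e$ vanishes on them, so the two functionals are equal.

Let $Y$ have corank $2$, and suppose that the kernels of $f_Y$ and $\ev_e$ are spanned by different words $w_1$ and $w_2$, respectively. Then $e\in w_1-\alpha_Y(w_1)$, so $w_1$ is not regular by \eqref{eq:C}. Similarly $e\in\alpha_Y(w_2)-w_2$, so $\alpha_Y(w_2)$ is not regular by the counterpart of \eqref{eq:C}. By Lemma~\ref{lem:regular}.1, and since $\alpha_Y$ preserves weights, each of the sets $E-(Y\cup w_i)$ has at most $6$ elements. Their union is the nonzero word $w_1+w_2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:inside}
Every cyclic flat $Y$ satisfies $Y-Y'\subseteq s(Y)$.
\end{lemma}

\begin{proof}
Fix $e\in E$, and call a cyclic flat $Y$ \emph{exceptional} if $e\in Y-s(Y)$ and $e\notin Y'$. We show in three steps that there is no exceptional flat.

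\emph{Step 1. If $Y$ is exceptional, then $(M|Y)/e$ is a direct sum of circuits $P_1,\ldots,P_m$, where $m\geq2$ and each $P_i\cup e$ is a circuit of $M$.}

Suppose that a nonempty cyclic flat $X\subseteq Y$ avoids $e$. Choose $w'\in C_{Y'}$ containing $e$. As $e\notin X\cup X'$, Lemma~\ref{lem:outside} gives $e\in\alpha_X^{-1}(w')$. This contradicts \eqref{eq:B}, because $e$ is in neither $\alpha_Y^{-1}(w')$ nor $s(Y)$. So every circuit in $Y$ has $e$ in its closure.

A circuit of $M$ that avoids $e$ but has $e$ in its closure is not a circuit of $M/e$. Hence, for every circuit $P$ of $(M|Y)/e$, the set $P\cup e$ is a circuit of $M$, and the columns in $P$ sum to the column $e$. Three such circuits $P$ cannot sum to zero, so $(M|Y)/e$ contains no theta. Its circuits are therefore disjoint, and they cover $Y-e$ because $Y$ is cyclic. Finally, $m\geq2$ because $e\notin s(Y)$.

\emph{Step 2. Every exceptional flat $Y$ is a hyperplane.}

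Otherwise, there is a flat $G\supseteq Y'$ of corank $2$ that avoids $e$. By Lemma~\ref{lem:regular}.1, it has a class $A$ with $|A|\geq7$ and $e\notin A$. Define the cyclic flat $Z\supseteq Y$ by $Z'=\cyc(G\cup A)$. Then $A$ is a cocircuit of $(M|Z')/Y'$.

By Lemma~\ref{lem:series}.2, $Z$ is also exceptional. So $(M|Z)/Y$ is a direct sum of circuits, by Step 1. The matroid $(M|Z')/Y'$ has the same configuration. Its atoms are thus circuits whose join is the whole matroid, and whose ranks and sizes add up to the total rank and size. So it is also a direct sum of circuits. All its cocircuits then have two elements, a contradiction.

\emph{Step 3. No hyperplane $Y$ is exceptional.}

Since $k\geq3$, we may assume $|P_m|\geq2$. Then $Y-P_m$ is a cyclic flat. It would be exceptional if $m\geq3$, contrary to Step 2. So $m=2$. Put $K_i=P_i\cup e$.

The circuit $K_1=Y-P_2$ is a flat, and $e\in K_1-K_1'$. For $w'\in C_{K_1'}$ containing $e$, the word $w'+\alpha_{K_1}^{-1}(w')$ is nonzero, and it lies in $K_1\cup K_1'$ by Lemma~\ref{lem:outside}. Hence $|K_1|\geq10$. In particular $|P_1|\geq2$, so $K_2$ is a flat as well. The sets $K_1'$ and $K_2'$ are circuits of the same sizes as $K_1$ and $K_2$, and both avoid $e$.

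Let $D=E-Y$, and put $H_i=E-\alpha_{K_i}(D)$. The isometry $\alpha_{K_1}$ is induced by an isomorphism $M/K_1\to M/K_1'$, which maps the circuit $P_2$ to $H_1-K_1'$. Hence $H_1$ is a cyclic set of nullity two and size $|Y|$ that contains $K_1'$. By Lemma~\ref{lem:outside}, $\alpha_{K_1}(D)\subseteq D\cup K_1$. This word meets the circuit $K_2$ at most in $e$, and so by parity it avoids $K_2$. Thus $K_2\subseteq H_1$. The same argument applies to $H_2$.

A cyclic set of nullity two is the union of any two of its circuits. Therefore
\begin{align*}
Y&=K_1\cup K_2, & Y'&=K_1'\cup K_2',\\
H_1&=K_1'\cup K_2, & H_2&=K_1\cup K_2'.
\end{align*}
All four sets have size $|K_1|+|K_2|-1$, so in each union the two circuits share exactly one element. The complements of the four sets are codewords, and their sum is
\[
(K_1\cap K_2)+(K_1'\cap K_2')+(K_1'\cap K_2)+(K_1\cap K_2').
\]
The first term is $\{e\}$, and the other three are singletons that avoid $e$. We have found a nonzero codeword of weight at most $4$, a contradiction.
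\end{proof}

By symmetry, we also have $Y'-Y\subseteq s(Y')$. Now let $w\in C_Y$. Since $w$ avoids $Y$ and $\alpha_Y(w)$ avoids $Y'$, Lemma~\ref{lem:outside} gives
\begin{align*}
w-\alpha_Y(w)&\subseteq Y'-Y\subseteq s(Y'),\\
\alpha_Y(w)-w&\subseteq Y-Y'\subseteq s(Y).
\end{align*}
These are \eqref{eq:A} and \eqref{eq:B} for $X=\emptyset$. The proof of Proposition~\ref{prop:family} is complete.

\subsection{The reconstruction theorem}

\begin{theorem}\label{thm:main}
Let $C$ and $C'$ be non-degenerate binary linear codes, where $C$ has minimum distance at least $19$. Let $\phi$ be a configuration isomorphism between them. Then there is a bijection $\psi:E\to E'$ such that $\psi(C)=C'$ and
\[
\psi(Z)=\phi(Z)\quad\text{for all nonempty }Z\in\ZZ(M)\text{ with }d_Z\geq3.
\]
If $C$ is without replication, then $\psi$ is unique.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:d}, the two codes have the same minimum distance, so Proposition~\ref{prop:family} applies. Let $\psi$ induce $\alpha_\emptyset$. If $d_Z\geq3$, then $s(Z')=\emptyset$. By \eqref{eq:A} and equality of weights, $\alpha_\emptyset=\alpha_Z$ on $C_Z$. So $\psi$ maps $C_Z$ onto $C'_{Z'}$, and hence maps $Z$ onto $Z'$.

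If $C$ is without replication, then $k\geq3$. The condition on $\psi$ prescribes the images of the thick words, which span $C$. As the columns are distinct, this determines $\psi$.
\end{proof}

For storage codes, the theorem says that the hierarchy of failure tolerance determines which nodes each repair set consists of, provided that the repair set tolerates more than one erasure.

\begin{corollary}
Let $C$ be a non-degenerate binary linear $(n,k,d,r,\delta)$-LRC with $d\geq19$ and $\delta>2$. Every configuration isomorphism from $C$ to a non-degenerate binary linear code agrees, on all closed repair sets of $C$, with an equivalence of the two codes.
\end{corollary}

\section{Recovering ranks and sizes from the lattice}\label{sec:labels}

In this section we remove the labels. We first recover the ranks, for which replication is allowed, and then the sizes. We close with examples that show the limits of the results.

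\begin{lemma}\label{lem:rank}
Let $C$ and $C'$ be non-degenerate binary codes of minimum distance at least $19$. Every lattice isomorphism $\phi:\ZZ(M)\to\ZZ(M')$ preserves ranks.
\end{lemma}

\begin{proof}
We use induction on $|\ZZ(M)|$, the case $E=\emptyset$ being trivial. Applied to $M/X$ and $M'/X'$, the induction hypothesis shows that $\phi$ preserves the corank of every nonempty cyclic flat $X$. So there is a constant $c$ with
\begin{equation}\label{eq:shift}
\rho'(X')=\rho(X)+c\quad\text{for all }X\in\ZZ(M)-\{\emptyset\},
\end{equation}
where $\rho'$ is the rank function of $M'$. By symmetry, it suffices to refute $c\geq1$. In that case $M'$ has no cyclic flat of rank one, so it is simple. Moreover, $M'$ has no two skew circuits. Indeed, their closures $X_1'$ and $X_2'$ would give $\rho(X_1\vee X_2)=\rho(X_1)+\rho(X_2)+c$, contrary to submodularity.

Let $K'$ be a shortest circuit of $M'$, of size $g$. It is an atom, and $K'\neq E'$ because a circuit has distance $2$. Let $K$ be the corresponding atom of $\ZZ(M)$.

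We claim that $g\geq5$. Choose a hyperplane $H\supseteq K'$ of $M'$, and a flat $F\subseteq H$ that is skew to $K'$ and spans $H$ together with $K'$. Then $F$ has corank $g$. If $g\leq4$, the word $E'-H$ is a union of at most $8$ classes of $F$, so one such class $A$ has at least two elements. Then $F\cup A$ is dependent and skew to $K'$, a contradiction.

A parallel pair in $M'/K'$ would give a circuit of size at most $2+g/2<g$. So $M'/K'$ is simple. By \eqref{eq:shift}, $M/K$ has no cyclic flat of rank one, so it is simple too.

Let $Y$ cover $K$ in $\ZZ(M)$. Then $Q=Y-K$ and $Y'-K'$ are circuits of $M/K$ and $M'/K'$, each with at least three elements. So $M'|Y'$ has nullity two. Having no skew circuits, it is a theta. In a theta, the proper nonempty cyclic flats are the complements of the paths $P$ with $|P|\geq2$, and such a flat has corank $|P|-1$ in the theta. In particular, at least two atoms lie below $Y'$.

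Suppose that $Q$ is not a circuit of $M$. If $K$ is a parallel class, then $K$ is the only atom below $Y$, which is impossible. So $K$ is a circuit and $M|Y$ is a theta. By \eqref{eq:shift} and the description above, the two thetas have the same path lengths. They then have the same rank, contrary to $c\geq1$.

Hence $M|Y$ is the direct sum of $K$ and $Q$, and exactly two atoms lie below $Y$. So the theta $Y'$ has a path of length one, and the ranks of its two atoms add up to $\rho'(Y')+1$. Comparing with $\rho(K)+\rho(Q)=\rho(Y)$ gives $c=1$. Thus $\rho(K)=g-2\geq3$, and $K$ is a circuit.

We have shown that every atom of $\ZZ(M/K)$ is a circuit of $M$. These atoms span the cycle space of $M/K$, so the circuit $K$ is a direct summand of $M$. Then $C$ has a word of weight two, a contradiction.
\end{proof}

\begin{lemma}\label{lem:size}
Let $M$ and $M'$ be simple binary matroids without co-loops. Every rank-preserving lattice isomorphism $\ZZ(M)\to\ZZ(M')$ preserves sizes.
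\end{lemma}

\begin{proof}
Suppose not, and restrict to a minimal cyclic flat whose size changes. We may then assume that $|E'|=|E|+j$ with $j\geq1$, while all other sizes are preserved. The common rank $k$ is at least $3$, since the triangle is the only nonempty simple binary matroid of rank at most $2$ without co-loops.

Let $M_i$ be obtained from $M$ by $i$ free extensions. A free extension enlarges the top cyclic flat and leaves the others unchanged. So $M_j$ and $M'$ have the same configuration. By Proposition~\ref{prop:tutte}, they have the same characteristic polynomial
\[
\chi(\lambda)=\sum_{X}(-1)^{|X|}\lambda^{k-\rho(X)},
\]
where $X$ runs over all subsets of the ground set. For a binary matroid, $\chi(2)$ counts the codewords of full support~\cite{crapo}, so it is $0$ or $1$.

Put $a_i=(-1)^{k+1}\chi_{M_i}(2)$ and $m_i=(-1)^k\chi_{M_i}(0)$. Splitting the sum according to whether $X$ contains the new element gives $2\chi_{M_{i+1}}(2)=\chi_{M_i}(2)-\chi_{M_i}(0)$, that is,
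\[
a_{i+1}=(a_i+m_i)/2.
\]
By deletion and contraction, $|\chi(0)|$ cannot increase when a loopless matroid is restricted. It equals $g-1$ for a circuit of size $g$, and it is multiplicative over direct sums. Now $M$ either has a circuit of size at least $4$, or is a direct sum of at least two triangles. Hence $m_i\geq3$ for all $i$.

If $k$ is even, then $a_0\geq-1$, so $a_j\geq1$ and $\chi_{M'}(2)<0$. If $k$ is odd, then $a_0\geq0$, so $a_j\geq3/2$ and $\chi_{M'}(2)>1$. Both are impossible.
\end{proof}

Lemmas~\ref{lem:rank} and~\ref{lem:size}, together with Theorem~\ref{thm:main}, give our second main result.

\begin{theorem}\label{thm:lattice}
Let $C$ and $C'$ be non-degenerate binary linear codes without replication, both of minimum distance at least $19$. Every lattice isomorphism $\phi:\ZZ(M)\to\ZZ(M')$ preserves sizes and ranks. There is a unique equivalence from $C$ to $C'$ that agrees with $\phi$ on all nonempty cyclic flats $Z$ with $d_Z\geq3$. In particular, $C$ and $C'$ are equivalent if and only if their lattices of cyclic flats are isomorphic.
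\end{theorem}

\begin{corollary}
Let $C$ be a non-degenerate binary linear code without replication and with $d\geq19$. Then
\[
\Aut(\ZZ(M))=J\rtimes\Aut(C),
\]
where $J$ is the group of lattice automorphisms that fix every nonempty cyclic flat $Z$ with $d_Z\geq3$.
\end{corollary}

\begin{proof}
By uniqueness, the map $\phi\mapsto\psi$ is a homomorphism with kernel $J$. It is a left inverse of the natural map $\Aut(C)\to\Aut(\ZZ(M))$.
\end{proof}

Taking complements of cyclic flats gives dual statements. Among non-degenerate binary codes, the configuration also determines every code of dual distance at least $19$. Among those of dual distance at least $19$ and distance at least $3$, the unlabelled lattice suffices.

The first example shows that $J$ can be nontrivial at arbitrarily large distance. Hence the condition $d_Z\geq3$ cannot be dropped from either theorem.

\begin{example}\label{ex:twin}
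Let $k\geq10$ be even. Let $K_1$ consist of $k-1$ independent vectors of $\F_2^k$ with $(x_1,x_2)=(0,1)$, together with their sum. Define $K_2$ in the same way with $(x_1,x_2)=(1,0)$. Take as columns $K_1$, $K_2$ and all vectors with $x_1=x_2=1$. The functional $x_1+x_2$ gives a word of weight $2k$, and all other nonzero words have weight at least $2^{k-3}$. So the code has no replication and $d=2k$.

Each $K_i$ is both a circuit and a hyperplane, so the only other cyclic flats comparable with it are $\emptyset$ and $E$. Exchanging $K_1$ and $K_2$ and fixing all other cyclic flats is therefore a configuration automorphism. An equivalence inducing it would fix all thick words, and hence be the identity. So there is none.
\end{example}

Theorem~\ref{thm:lattice} needs both of its hypotheses in some form.

\begin{example}\label{ex:fano}
The $(7,3,4)$ simplex code and the $(7,4,3)$ Hamming code have isomorphic lattices, each consisting of $\emptyset$, $E$ and seven incomparable flats. Also, repeating every column of a code $m$ times gives the same lattice for all $m\geq2$.
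\end{example}

Finally, the field matters. The next example adapts the familiar pair of rank-three matroids with two three-point lines, which may or may not meet~\cite{eberhardt14,bonin25}.

\begin{example}\label{ex:q}
Let $q\geq5$, let $\gamma$ be a primitive element of $\F_q$, and let $b_1,b_2,b_3$ be a basis of $\F_q^3$. Given two-element sets $T_1,T_2,T_3\subseteq\F_q^*$, take as columns $m\geq2$ copies of each $b_i$, and the six vectors $b_i-tb_{i+1}$ with $t\in T_i$ and indices modulo $3$. The resulting code has length $3m+6$ and distance $m+4$. Three of the six vectors, one for each $i$, are dependent exactly when $t_1t_2t_3=1$. Consider the choices
\begin{align*}
(T_1,T_2,T_3)&=(\{1,\gamma\},\{1,\gamma\},\{1,\gamma^{-2}\}),\\
(T_1,T_2,T_3)&=(\{1,\gamma^2\},\{1,\gamma\},\{1,\gamma^{-1}\}).
\end{align*}
Since $\gamma$ has order at least $4$, each choice has exactly two solutions. In both cases, the proper nonempty cyclic flats are the three repeated points, the three lines joining them, and two three-point lines. So the configurations agree. The three-point lines are disjoint in the first case and meet in the second, so the matroids are not isomorphic.
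\end{example}

\section{Conclusion}

We have shown that a non-degenerate binary linear code of minimum distance at least $19$ is determined, among binary codes, by its configuration. Among such codes without replication, it is determined by its unlabelled lattice of cyclic flats. Thus the hierarchy of repair sets, which has been used to bound the parameters of a storage code, contains the entire code.

We do not claim that $19$ is optimal. In the proof of Theorem~\ref{thm:main}, distance $13$ suffices everywhere except in Lemma~\ref{lem:isometry}. We know of no two inequivalent non-degenerate binary codes with the same configuration, and it remains open whether the configuration determines a binary code of arbitrary distance. The corresponding question for large distance over $\F_3$ and $\F_4$ is also left open.

\end{document}
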